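# Finite-Step Methods for Variational Inequalities: The Trade-off between Speed and Lipschitz Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be gained by combining $m$ evaluations of a strongly monotone Lipschitzian operator with condition number $Q$. We allow adaptive deterministic methods with almost everywhere differentiable rules, and we consider worst-case guarantees that do not depend on the dimension. Among translation-invariant methods, $m$ steepest-descent steps have exactly the smallest Lipschitz constant. For $Q\ge2$, $\varepsilon\le1/2$ and $\Lambda\ge1$, the number of evaluations such a method needs to reduce the error by the factor $\varepsilon$, while remaining $\Lambda$-Lipschitzian in the starting point, is of order
$$Q\log(1/\varepsilon)+Q^2\log^2(1/\varepsilon)/\log(\Lambda/\varepsilon).$$
For gradients the same formula holds with $\sqrt Q$ in place of $Q$. Hence, for large $Q$, every such method with an accelerated rate has an exponentially large Lipschitz constant. We prove a corresponding result for dependence on the right-hand side, without translation invariance.

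## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and a $\kappa$-Lipschitzian, $\eta$-strongly monotone operator $F:H\to H$, where $0<\eta<\kappa$. Put $Q=\kappa/\eta$. The variational inequality $\mathrm{VI}(F,C)$ asks for $u^*\in C$ with
$$\langle F(u^*),v-u^*\rangle\ge0\qquad\forall v\in C.\tag{1.1}$$
Its unique solution is the fixed point of $P_C(I-\mu F)$, where $P_C$ is the metric projection and $\mu>0$ [1]. For $\mu=\eta/\kappa^2$ this map is a contraction [2]. If $F$ is a gradient, $\mu=2/(\kappa+\eta)$ gives a better one. The contraction factors are
$$q=\sqrt{1-Q^{-2}}\quad\text{(monotone case)},\qquad q=\frac{Q-1}{Q+1}\quad\text{(gradient case)}.\tag{1.2}$$

The same estimate drives Yamada's hybrid steepest-descent method [3], which replaces $P_C$ by a nonexpansive mapping $T$ with fixed point set $C$. Lin [4] nested $m$ relaxed steps of this kind and proved strong convergence, again by the contraction estimate. That theorem does not say whether the additional steps gain anything. Can $m$ evaluations of $F$ be combined into a contraction with factor below $q^m$? If not, how much Lipschitz stability must be given up in order to converge faster?

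Faster convergence is certainly possible. Define $\xi>0$ by $\cosh\xi=1/q$. For $Q\ge2$, the number $1/\xi$ is of order $Q$ in the monotone case and of order $\sqrt Q$ in the gradient case. Steepest descent halves the error in about $\xi^{-2}$ evaluations. Extragradient-type methods [5, 6] and, for gradients, Nesterov's method [7] need only about $\xi^{-1}$. However, their analysis compares an iterate with the solution. A Lipschitz bound compares two arbitrary runs, and this is what one needs when a method serves as the mapping $T$ of another scheme, or when its output is differentiated.

Several obstructions are known. Devolder, Glineur and Nesterov [8], and Chen, Jin and Yu [9], proved polynomial trade-offs between speed and other forms of stability. Attia and Koren [10] showed that Nesterov's method in particular is exponentially unstable. They later constructed nearly optimal methods that are stable for a prescribed size of perturbation [11]. Sanz-Serna and Zygalakis [12] studied the loss of contractivity in Runge–Kutta schemes. Steepest descent is also known to be optimal on a larger class of problems, in which the two inequalities on $F$ are imposed only relative to the solution [13]. We seek the trade-off on the usual classes, for the following general algorithm.

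An *evaluation* at $y$ returns $F(y)$. In the gradient case, where $F=\nabla f$, it returns $f(y)$ as well. For lower bounds it suffices to take $C=H=\mathbb R^d$ and $T=I$.

**Algorithm 1.1.** An *$m$-step method* on $\mathbb R^d$ consists of Borel maps $\varphi_1,\dots,\varphi_{m+1}$. Given an input $x\in\mathbb R^d$, compute
$$y_k=\varphi_k(x,o_1,\dots,o_{k-1}),\qquad o_k=\text{the evaluation at }y_k\qquad(1\le k\le m),$$
and return $\Phi_F(x)=\varphi_{m+1}(x,o_1,\dots,o_m)$. We require Lebesgue almost every $\tau=(x,o_1,\dots,o_m)$ to be *regular*: all the $\varphi_k$ are differentiable there, and $y_1,\dots,y_m$ are distinct. The method is *translation invariant* if each $\varphi_k(x,\cdot)-x$ is independent of $x$.

The rules may be nonlinear and discontinuous, and they may leave the span of the observed vectors. Locally Lipschitzian rules and semialgebraic rules are differentiable almost everywhere. For $T=I$, one sweep of Lin's algorithm is a translation-invariant $m$-step method.

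Suppose that an $m$-step method is given for every $d$, and let $0<\varepsilon<1$. We call this family an *$(m,\varepsilon,\Lambda)$-iteration* if its members are translation invariant and, for all $F$ in the class and all $x$,
$$\|\Phi_F(x)-u^*\|\le\varepsilon\|x-u^*\|,\qquad \operatorname{Lip}\Phi_F\le\Lambda.\tag{1.3}$$
Here $x$ is the starting point and $u^*=F^{-1}(0)$. We call the family an *$(m,\varepsilon,\Lambda)$-solver* if, with no invariance assumed,
$$\|\Phi_F(x)-F^{-1}(x)\|\le\frac{\varepsilon}{\eta}\|x-F(0)\|,\qquad \operatorname{Lip}\Phi_F\le\frac\Lambda\eta.\tag{1.4}$$
Here $x$ is the right-hand side, and the exact solution map $F^{-1}$ is $1/\eta$-Lipschitzian.

Theorem 3.2 shows that no translation-invariant family improves on $q^m$, and gives lower bounds for $\Lambda$ in terms of $m$ and $\varepsilon$. Theorem 3.3 determines the least possible $m$ up to absolute constants when $Q\ge2$, in the ranges of $\varepsilon$ and $\Lambda$ stated there.

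Classical lower bounds attach a polynomial in one variable to a method [14, 15]. We attach a polynomial with one variable for each evaluation. Accuracy controls it on the diagonal of a cube, whereas stability controls it on the whole cube. The resulting conflict resembles the impossibility theorem for approximation from equispaced samples [16].

## 2. Preliminaries

We treat the two cases together. Let $\mathcal E$ be the space of real $d\times d$ matrices in the monotone case, and of symmetric ones in the gradient case. Put
$$\mathcal M=\{M\in\mathcal E:\ \|M\|\le\kappa,\ \langle Mu,u\rangle\ge\eta\|u\|^2\ \ \forall u\}.$$
This convex set contains the operator-norm ball of $\mathcal E$ with center $cI$ and radius $\rho$, where $c=(\kappa+\eta)/2$ and $\rho=(\kappa-\eta)/2$. Interiors are taken in $\mathcal E$. A smooth map whose Jacobians lie in $\mathcal M$ belongs to the class under consideration. Define
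$$\begin{aligned}
z(\lambda)&=\eta+i\sqrt{\kappa^2-\eta^2}\,\lambda,& s_*&=\xi+i\pi/2&&\text{(monotone case)},\\
z(\lambda)&=c+\rho\lambda,& s_*&=\xi+i\pi&&\text{(gradient case)}.
\end{aligned}$$
In both cases $|z|\ge\eta$ on $[-1,1]$, and $z$ vanishes at $\lambda_*=\cosh s_*$.

The first lemma is a form of the two-constants theorem (see [17]).

**Lemma 2.1.** *For each $t>\xi$ there is a probability measure $\nu$ with support $[-1,1]$ that has the following property. Let $G$ be bounded and continuous on the strip $0\le\operatorname{Re}s\le t$ and holomorphic inside. Let $g$ be continuous on $[-1,1]$, with $|G(s)|\le|g(\cosh s)|$ for $\operatorname{Re}s=0$. Then*
$$|G(s_*)|\le\|g\|_{L^2(\nu)}^{1-\xi/t}\Big(\sup_{\operatorname{Re}s=t}|G(s)|\Big)^{\xi/t}.$$

*Proof.* The harmonic measure of the strip at $s_*$ gives mass $1-\xi/t$ to the imaginary axis and has a positive density there. Let $\nu$ be the image under $\cosh$ of its normalized restriction to that axis. Bound the subharmonic function $\log|G|$ at $s_*$ by its boundary integral, and apply Jensen's inequality on the imaginary axis. ∎

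A polynomial is *multi-affine* if it is affine in each variable separately. The *diagonal* of such a polynomial $p$ is $P(\lambda)=p(\lambda,\dots,\lambda)$.

**Lemma 2.2.** *If $p:\mathbb C^m\to\mathbb C$ is multi-affine and $|p|\le\Lambda$ on $[-1,1]^m$, then $|P(\cosh s)|\le\Lambda\cosh^m(\operatorname{Re}s)$ for all $s\in\mathbb C$.*

*Proof.* We have
$$P(\lambda)=\sum_{e\in\{-1,1\}^m}p(e)\prod_{k=1}^m\frac{1+e_k\lambda}{2},$$
and $|1+\cosh s|+|1-\cosh s|=2\cosh(\operatorname{Re}s)$. ∎

The next lemma says that finitely many evaluations do not restrict the Jacobians at the evaluated points.

**Lemma 2.3.** *Let $F$ be smooth, with all Jacobians in $\operatorname{int}\mathcal M$. Let $y_1,\dots,y_m$ be distinct, and let $M_1,\dots,M_m\in\operatorname{int}\mathcal M$. There is a smooth $\widetilde F$ in the class that has the same evaluations as $F$ at these points and satisfies $D\widetilde F(y_k)=M_k$.*

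*Proof.* Given $\delta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $r|\chi'(r)|+r^2|\chi''(r)|\le\delta$. A fixed smooth step function of $N^{-1}\log(\delta/r)$ will do when $N$ is large.

Put $E_k=M_k-DF(y_k)$ and $u=y-y_k$. In the monotone case, add $\chi(\|u\|)E_ku$ to $F(y)$ for each $k$. In the gradient case, add $\frac12\chi(\|u\|)\langle E_ku,u\rangle$ to $f(y)$. For small $\delta$ the supports are disjoint, so the evaluations and Jacobians at the $y_k$ are as required. On the $k$th support,
$$D\widetilde F(y)=(1-\chi)DF(y_k)+\chi M_k+O(\delta).$$
The segment from $DF(y_k)$ to $M_k$ is a compact subset of $\operatorname{int}\mathcal M$. Hence all Jacobians of $\widetilde F$ lie in $\mathcal M$ when $\delta$ is small. ∎

We also need a standard conditioning property of Haar measure (compare [18]).

**Lemma 2.4.** *Let $U$ be Haar distributed on $O(d)$. A procedure whose own randomness is independent of $U$ adaptively requests $r$ vectors of the form $Ua$ or $U^{\mathsf T}a$. On an enlarged probability space there is a Haar matrix $V$, independent of the complete record of the procedure, with $\operatorname{rank}(U-V)\le2r$.*

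*Proof.* The record determines $U$ on a subspace $S$ of dimension at most $r$. Given the record, $U$ is uniform among the orthogonal maps with this restriction. This follows by induction, since each request is a fixed vector once the past is given.

Take an independent Haar matrix $V'$. As a measurable function of $V'$ and the record, choose an orthogonal $R$ such that $RU=V'$ on $S$ and $R=I$ on $(US+V'S)^\perp$. Set $V=RU$. Given $V'$ and the record, $V$ is uniform among the orthogonal maps that agree with $V'$ on $S$. Given the record alone, it is therefore Haar distributed. Finally, $\operatorname{rank}(I-R)\le2r$. ∎

**Lemma 2.5.** *If $x$ is a standard Gaussian vector and $\Psi:\mathbb R^d\to\mathbb R^d$ is Lipschitzian, then $\|\mathbb E\,D\Psi(x)\|_{\rm HS}^2\le\mathbb E\|\Psi(x)\|^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

*Proof.* Integration by parts gives $\mathbb E\,\partial_j\Psi_i=\mathbb E\,x_j\Psi_i$. Apply Bessel's inequality to the orthonormal functions $x_1,\dots,x_d$ and sum over $i$. ∎

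## 3. Convergence and stability theorems

We first reduce an arbitrary stable method to a polynomial. No bound is assumed on the derivatives of its rules or on its intermediate points.

**Lemma 3.1.** *Let $\nu$ be a probability measure with support $[-1,1]$. Suppose that for every $d$ an $m$-step method is given, with $\operatorname{Lip}\Phi_F\le\Lambda$ for all $F$ in the class. Then there is a multi-affine $p$, with $|p|\le\Lambda$ on $[-1,1]^m$, whose diagonal $P$ has the following properties.*

*(a) If the methods are translation invariant, then $P(\lambda_*)=1$.*

*(b) If $\|\Phi_F(x)-\gamma F^{-1}(x)\|\le\varepsilon\|x\|+K\|F(0)\|$ for all $F$ and $x$, with constants $\gamma,\varepsilon,K$ independent of $d$, then $\|P-\gamma/z\|_{L^2(\nu)}\le\varepsilon$.*

*Proof.* Constants in $O(\cdot)$ are independent of the dimension and of all random choices. There are five steps.

**Step 1.** *A random operator on which the run is regular.*

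In the gradient case let $B(\lambda)$ be the $1\times1$ matrix $z(\lambda)$, and let $v=1$. In the monotone case let
$$B(\lambda)=\eta I+\lambda\sqrt{\kappa^2-\eta^2}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad v=\frac1{\sqrt2}\begin{pmatrix}1\\-i\end{pmatrix}.$$
Thus $B(\lambda)v=z(\lambda)v$ for all complex $\lambda$.

Let $\sigma_1\le\dots\le\sigma_n$ be the quantiles of $\nu$ of orders $j/(n+1)$. As $n\to\infty$, their empirical measure tends to $\nu$. Their largest gap tends to zero because $\nu$ has full support. Put
$$Z=\operatorname{diag}(B(\sigma_1),\dots,B(\sigma_n)),$$
so that $d=n$ or $d=2n$, and let $v_j$ be the copy of $v$ in the $j$th block.

Take a Haar matrix $U$ and an independent standard Gaussian input $x$. Set $M=UZU^{\mathsf T}\in\mathcal M$ and
$$F(y)=(1-1/d)My+(c/d)y+W(y).\tag{3.1}$$
To define $W$, consider the finite-dimensional space of functions $w(y)=e^{-\|y\|^2}\pi(y)$, where $\pi$ is a polynomial of degree at most $2m$. In the monotone case $\pi$ is $\mathbb R^d$-valued and $W=w$. In the gradient case $\pi$ is scalar, $w$ is added to the quadratic potential, and $W=\nabla w$. By Hermite interpolation, the evaluations of $w$ at any $m$ distinct points can be prescribed arbitrarily.

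First let $w$ be a nondegenerate Gaussian element of this space, independent of $(U,x)$, and run the method. Given $U,x,o_1,\dots,o_{k-1}$, the law of $w$ is Gaussian conditioned on the earlier evaluations. If $y_1,\dots,y_k$ are distinct, $o_k$ therefore has a nondegenerate Gaussian conditional law. By induction and the regularity requirement, the points are almost surely distinct and $\tau=(x,o_1,\dots,o_m)$ has a density. Hence $\tau$ is almost surely regular.

This remains true after conditioning $w$ to a small ball about zero. Choose the ball so that $\|W(0)\|\le1$ and $\sup\|DW\|\le\rho/(2d)$. Then, for all $y$,
$$DF(y)\in\operatorname{int}\mathcal M,\qquad\|DF(y)-M\|\le2\kappa/d,\qquad\|F(0)\|\le1.\tag{3.2}$$

**Step 2.** *The linearized method is bounded on all of $\mathcal M^m$.*

Fix a regular $\tau$ produced in Step 1, and write $g_l=F(y_l)$. At $\tau$, let $A_{k0}$, $A_{kl}$ and $a_{kl}$ be the derivatives of $\varphi_k$ with respect to $x$, to $g_l$ and to the $l$th function value. In the monotone case put $a_{kl}=0$. For arbitrary matrices $M_1,\dots,M_m$, real or complex, define
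$$Y_k=A_{k0}+\sum_{1\le l<k}(A_{kl}M_l+a_{kl}g_l^{\mathsf T})Y_l,\qquad J_\tau(M_1,\dots,M_m)=Y_{m+1}.\tag{3.3}$$
As a function of a single $M_k$, this has the form $X_0+X_1M_kX_2$. Thus $J_\tau$ is multi-affine, and changing one argument by a matrix of rank $r$ changes $J_\tau$ by a matrix of rank at most $r$.

Let $M_1,\dots,M_m\in\operatorname{int}\mathcal M$, and take $\widetilde F$ from Lemma 2.3. The run on $\widetilde F$ with input $x$ produces the same $\tau$. By the chain rule, $D\Phi_{\widetilde F}(x)=J_\tau(M_1,\dots,M_m)$. The Lipschitz hypothesis and continuity now give
$$\|J_\tau\|\le\Lambda\quad\text{on }\mathcal M^m.\tag{3.4}$$
An affine map bounded by $\Lambda$ on a ball of radius $\rho$ is $\Lambda/\rho$-Lipschitzian. Therefore, on $\mathcal M^m$,
$$\|J_\tau(M_1,\dots,M_m)-J_\tau(M_1',\dots,M_m')\|\le\frac\Lambda\rho\sum_k\|M_k-M_k'\|.\tag{3.5}$$

**Step 3.** *Construction of $p$.*

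Given $w$, an evaluation of (3.1) needs one application of $U^{\mathsf T}$ and one of $U$. By Lemma 2.4 there is a Haar matrix $V$, independent of $\tau$, with $\operatorname{rank}(U-V)\le4m$.

Let $Z_j(\lambda)$ be $Z$ with its $j$th block replaced by $B(\lambda)$. Using the Hermitian product on $\mathbb C^d$, linear in its first argument, define
$$p_j^{\tau,V}(\lambda_1,\dots,\lambda_m)=\big\langle J_\tau\big(VZ_j(\lambda_1)V^{\mathsf T},\dots,VZ_j(\lambda_m)V^{\mathsf T}\big)Vv_j,\,Vv_j\big\rangle,$$
and let $p_j=\mathbb E\,p_j^{\tau,V}$. These polynomials are multi-affine. By (3.4) they are bounded by $\Lambda$ on the cube $[-1,1]^m$.

Move the $j$th block of $Z_j(\lambda)$ to the first position, keeping the order of the other blocks. The result differs from $Z_1(\lambda)$ in norm by at most $\kappa\max_l(\sigma_{l+1}-\sigma_l)$. Multiplying $V$ on the right by a permutation matrix does not change the joint law of $(\tau,V)$. Hence (3.5) gives
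$$\max_j\ \sup_{[-1,1]^m}|p_j-p_1|\longrightarrow0\qquad(n\to\infty).\tag{3.6}$$
The polynomials $p_1$ lie in a bounded subset of a fixed finite-dimensional space. Let $p$ be their limit along a subsequence of $n$.

**Step 4.** *Proof of (a).*

For translation-invariant methods, $A_{k0}=I$. Let $E\subset\mathbb R^d$ be the coordinate space of the first block.

Suppose first that $VE$ is orthogonal to $g_1,\dots,g_m$. The vector $Vv_1$ is then annihilated by every $g_l^{\mathsf T}$ and by $VZ_1(\lambda_*)V^{\mathsf T}$. Induction in (3.3) gives $Y_kVv_1=Vv_1$. Thus $p_1^{\tau,V}(\lambda_*,\dots,\lambda_*)=1$.

In general, let $\Pi$ be the orthogonal projection onto the span of the $g_l$. Since $V$ is independent of $\tau$, we have $\mathbb E\|\Pi V|_E\|_{\rm HS}^2\le2m/d$. So the principal angles between $VE$ and $(I-\Pi)VE$ tend to zero in probability. Rotating through these angles gives an orthogonal $V'$ with $V'E\perp g_1,\dots,g_m$ and $\|V-V'\|\to0$ in probability.

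By (3.4) and (3.5), $|p_1^{\tau,V}-p_1^{\tau,V'}|=O(\|V-V'\|)$ on the cube. By Lemma 2.2 the same estimate holds at $(\lambda_*,\dots,\lambda_*)$. Taking expectations and passing to the limit gives $P(\lambda_*)=1$.

**Step 5.** *Proof of (b).*

Fix $(U,w)$ and apply Lemma 2.5 to $\Phi_F-\gamma F^{-1}$. By (3.2), the Jacobian of $F^{-1}$ is within $O(1/d)$ of $M^{-1}$ in operator norm. Conjugating by $U$ and then averaging over $(U,w)$, we obtain
$$\big\|\mathbb E\,U^{\mathsf T}D\Phi_F(x)U-\gamma Z^{-1}\big\|_{\rm HS}\le\varepsilon\sqrt d+O(1).\tag{3.7}$$

Almost surely $D\Phi_F(x)=J_\tau(DF(y_1),\dots,DF(y_m))$. By (3.2) and (3.5), this is within $O(1/d)$ of $J_\tau(M,\dots,M)$ in operator norm. Moreover, the two matrices
$$U^{\mathsf T}J_\tau(M,\dots,M)U\quad\text{and}\quad A=V^{\mathsf T}J_\tau(VZV^{\mathsf T},\dots,VZV^{\mathsf T})V$$
differ by a matrix of rank at most $8m^2+8m$ and norm at most $2\Lambda$. The Hilbert–Schmidt norm of this difference is $O(1)$. Consequently,
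$$\|\mathbb EA-\gamma Z^{-1}\|_{\rm HS}\le\varepsilon\sqrt d+O(1).$$

The diagonal entry of the real matrix $\mathbb EA-\gamma Z^{-1}$ at $v_j$ is $p_j(\sigma_j,\dots,\sigma_j)-\gamma/z(\sigma_j)$. In the monotone case the vectors $v_j,\bar v_j$ form an orthonormal basis, and the entry at $\bar v_j$ is the complex conjugate of the entry at $v_j$. In both cases, therefore,
$$\frac1n\sum_{j=1}^n\Big|p_j(\sigma_j,\dots,\sigma_j)-\frac{\gamma}{z(\sigma_j)}\Big|^2\le\varepsilon^2+o(1).$$
Use (3.6) and pass to the limit along the chosen subsequence. ∎

We can now prove the lower bounds.

**Theorem 3.2.** *The following statements hold in both the monotone and the gradient case.*

*(i) Suppose that for every $d$ there is a translation-invariant $m$-step method with $\operatorname{Lip}\Phi_F\le\Lambda$ for all $F$ in the class. Then $\Lambda\ge q^m$. This value is attained by $m$ steepest-descent steps.*

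*(ii) Every $(m,\varepsilon,\Lambda)$-iteration satisfies*
$$\frac t\xi\log\frac1\varepsilon\le\log\frac\Lambda\varepsilon+m\log\cosh t\qquad\forall t>\xi.\tag{3.8}$$
*In particular, if $\varepsilon=e^{-a\xi m}$ with $a\ge4\xi$, then $\Lambda\ge e^{a^2m/4}$.*

*(iii) If $Q\ge2$ and $\Lambda\ge1$, every $(m,\varepsilon,\Lambda)$-solver satisfies*
$$\frac t\xi\log\frac1{8\varepsilon}\le\log\frac{2\Lambda}\varepsilon+m\log\cosh t\qquad\forall t>\xi.\tag{3.9}$$

*Proof.* Fix $t>\xi$ and take $\nu$ from Lemma 2.1.

(i) Lemmas 3.1(a) and 2.2 give $1=|P(\lambda_*)|\le\Lambda\cosh^m\xi=\Lambda q^{-m}$. Attainment follows from (1.2).

(ii) Since $\|u^*\|\le\|F(0)\|/\eta$, condition (1.3) implies the hypothesis of Lemma 3.1(b) with $\gamma=0$. Apply Lemma 2.1 to $G(s)=P(\cosh s)$ and use Lemma 2.2. This gives
$$1\le\varepsilon^{1-\xi/t}(\Lambda\cosh^mt)^{\xi/t},$$
which is (3.8). For the last assertion take $t=a$ and use $\log\cosh a\le a^2/2$. Then $\log\Lambda\ge m(a^2/2-a\xi)\ge a^2m/4$.

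(iii) Apply Lemma 3.1(b) to the method with output $\eta\Phi_F$, taking $\gamma=\eta$. We obtain $p$, bounded by $\Lambda$ on the cube, with $\|P-\eta/z\|_{L^2(\nu)}\le\varepsilon$.

Put $\zeta=e^{-s}$, $\zeta_*=e^{-s_*}$ and $\beta(\zeta)=(\zeta-\zeta_*)/(1-\bar\zeta_*\zeta)$. The only zero of $z((\zeta+\zeta^{-1})/2)$ in the closed unit disk is $\zeta_*$, and it is simple. Hence
$$R(\zeta)=\frac{\eta\,\beta(\zeta)}{z((\zeta+\zeta^{-1})/2)}$$
extends holomorphically to that disk. We have $|R|\le1$ on the circle, and hence inside it. At $\zeta_*$,
$$|R(\zeta_*)|=\frac{\eta}{2|z'|\,\sinh\xi\,|\sinh s_*|}.$$
This equals $q/2$ in the monotone case and $(\kappa-\eta)/(4\kappa)$ in the gradient case. Both are at least $1/8$ when $Q\ge2$.

Apply Lemma 2.1 to $G(s)=R(e^{-s})-\beta(e^{-s})P(\cosh s)$ and $g=\eta/z-P$. It gives
$$\tfrac18\le\varepsilon^{1-\xi/t}(1+\Lambda\cosh^mt)^{\xi/t},$$
and (3.9) follows. ∎

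Part (i) answers the first question of the introduction. In particular, no choice of parameters in Lin's scheme gives a worst-case factor below $q^m$, while $(I-\mu F)^mT$ has factor at most $q^m$ for every nonexpansive $T$. The next theorem answers the second question.

**Theorem 3.3.** *Let $Q\ge2$, and put*
$$L=\log\frac1\varepsilon,\qquad m_*=\frac L\xi+\frac{L^2}{\xi^2\log(\Lambda/\varepsilon)}.$$
*For $\varepsilon\le1/2$ and $\Lambda\ge1$, the least $m$ for which an $(m,\varepsilon,\Lambda)$-iteration exists lies between two positive absolute multiples of $m_*$. The same holds for solvers when $\varepsilon\le1/16$ and $\Lambda\ge2$.*

*The upper bound extends to $\mathrm{VI}(F-b,C)$ in any Hilbert space. For $\varepsilon\le1/2$ and $\Lambda\ge1$, there is a method with $O(m_*)$ evaluations and projections that reduces the distance to the solution by the factor $\varepsilon$, is $\Lambda$-Lipschitzian in the starting point, and is $\max\{\Lambda,2\}/\eta$-Lipschitzian in $b$.*

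*Proof.* **Step 1.** *The lower bound.*

Inequalities (3.8) and (3.9) both have the form $tL_1/\xi\le L_2+m\log\cosh t$. In the stated ranges,
$$L/4\le L_1\le L_2\le2\log(\Lambda/\varepsilon).$$
Letting $t\to\infty$ gives $m\ge L_1/\xi$. Taking $t=2\xi L_2/L_1$ and using $\log\cosh t\le t^2/2$ gives $m\ge L_1^2/(2\xi^2L_2)$.

It remains to prove the last assertion of the theorem. For $C=H$, the methods below satisfy the requirements of Algorithm 1.1: their rules are linear, and each new point has a nonzero coefficient on the latest operator value. Fixing $b=0$ gives an iteration. Fixing the starting point at $0$ gives a solver, because $\|F^{-1}(b)\|\le\|b-F(0)\|/\eta$. Write $\ell=\log\Lambda$.

**Step 2.** *The case $\ell<100L$.*

Use $\lceil L/\log\cosh\xi\rceil$ projected steepest-descent steps. This number is $O(L/\xi^2)=O(m_*)$. The resulting map is $\varepsilon$-Lipschitzian and fixes the solution. Its Lipschitz constant in $b$ is at most $\mu/(1-q)\le2/\eta$.

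**Step 3.** *The monotone case with $\ell\ge100L$.*

We use Tseng's method [6] with a shortened step:
$$y=P_C(x-h(Fx-b)),\qquad x^+=y-h(Fy-Fx),\qquad h\kappa=\min\Big\{\frac12,\frac{\ell}{24LQ}\Big\}.$$
Let $\Delta$ denote the difference between two runs with the same $b$. Firm nonexpansiveness of $P_C$ gives $\|\Delta y\|^2\le\langle\Delta y,\Delta x-h\Delta Fx\rangle$. Expanding $\|\Delta x^+\|^2$, we obtain
$$\|\Delta x^+\|^2\le\|\Delta x\|^2-\|\Delta x-\Delta y\|^2-2h\eta\|\Delta y\|^2+h^2\|\Delta Fy-\Delta Fx\|^2.\tag{3.10}$$
Since $\|\Delta y\|\le\frac32\|\Delta x\|$, one step is $e^{4h^2\kappa^2}$-Lipschitzian in $x$. It is $2h$-Lipschitzian in $b$.

If the second run rests at the solution $u^*$, the last term of (3.10) is at most $\frac14\|x-y\|^2$. Using $h\eta\le1/4$, we get
$$\|x^+-u^*\|^2\le\|x-u^*\|^2-\tfrac34\|x-y\|^2-2h\eta\|y-u^*\|^2\le(1-h\eta)\|x-u^*\|^2.$$
Thus $N=\lceil2L/(h\eta)\rceil\le3L/(h\eta)$ steps give the required accuracy. Their composition has Lipschitz constant at most $e^{4Nh^2\kappa^2}\le e^{\ell/2}$ in $x$. Its Lipschitz constant in $b$ is at most $2hNe^{\ell/2}\le6Le^{\ell/2}/\eta\le\Lambda/\eta$. The number of evaluations is $2N=O(LQ+L^2Q^2/\ell)=O(m_*)$.

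**Step 4.** *The gradient case with $\ell\ge100L$.*

We apply Nesterov's extrapolation only once in every $k$ steps, an inner–outer arrangement in the spirit of [19]. Absorb $b$ into $f$, and let $S=P_C(I-\nabla f/\kappa)$. This map is nonexpansive, and it satisfies
$$f(Sx)\le f(u)+\frac\kappa2\big(\|x-u\|^2-\|Sx-u\|^2\big)\qquad(x\in H,\ u\in C)$$
(see [20, Lemma 2.3]). In particular, $S$ does not increase $f$ on $C$. Summing over $k$ steps gives
$$f(S^kx)\le f(u)+\frac{\kappa}{2k}\big(\|x-u\|^2-\|S^kx-u\|^2\big).\tag{3.11}$$

Starting from $w_0=x_0$, and with $\theta_j=2/(j+2)$, set
$$x_{j+1}=S^k\big((1-\theta_j)x_j+\theta_jw_j\big),\qquad w_{j+1}=x_j+(x_{j+1}-x_j)/\theta_j.$$
Put $e_j=f(x_j)-f(u^*)$. Convexity and (3.11), with $u=(1-\theta_j)x_j+\theta_ju^*$, give
$$e_{j+1}\le(1-\theta_j)e_j+\frac{\kappa\theta_j^2}{2k}\big(\|w_j-u^*\|^2-\|w_{j+1}-u^*\|^2\big).$$
Divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le\theta_{j-1}^{-2}$. After $N$ outer steps,
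$$f(x_N)-f(u^*)\le\frac{2\kappa}{kN^2}\|x_0-u^*\|^2.\tag{3.12}$$

For $j\ge1$, the argument of $S^k$ is $x_j+\frac{j-1}{j+2}(x_j-x_{j-1})$. Hence two runs satisfy $\|\Delta x_1\|\le\|\Delta x_0\|+(k/\kappa)\|\Delta b\|$ and
$$\|\Delta x_{j+1}\|\le2\|\Delta x_j\|+\|\Delta x_{j-1}\|+(k/\kappa)\|\Delta b\|.\tag{3.13}$$

Choose
$$N=\min\big\{\lceil\sqrt Q\,\rceil,\lfloor\ell/(8L)\rfloor\big\},\qquad k=\lceil16Q/N^2\rceil.$$
By (3.12) and strong convexity, the distance to $u^*$ is halved. Run this procedure $\lceil L/\log2\rceil\le3L$ times in succession. By (3.13), the Lipschitz constant in the starting point is at most $3^{3LN}\le e^{\ell/2}$. The Lipschitz constant in $b$ is at most $e^{\ell/2}k/\kappa\le17e^{\ell/2}/\eta\le\Lambda/\eta$. The number of evaluations is at most
$$3LkN=O(L\sqrt Q+L^2Q/\ell)=O(m_*).\qquad∎$$

Without strong convexity, the trade-off takes a particularly simple form.

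**Corollary 3.4.** *Let $m\ge1$ and $\Lambda\ge1$. Let $\delta(m,\Lambda)$ be the infimum of the numbers $\delta>0$ for which, in every dimension, some translation-invariant $m$-step method satisfies*
$$f(\Phi_{\nabla f}(x))-f(u^*)\le\delta\kappa\|x-u^*\|^2,\qquad\operatorname{Lip}\Phi_{\nabla f}\le\Lambda,$$
*for all $x$ and all convex $f$ with $\kappa$-Lipschitzian gradient and minimizer $u^*$. Then, up to absolute constants,*
$$\delta(m,\Lambda)\asymp\frac1{m\,\min\{m,\,1+\log\Lambda\}}.$$

*Proof.* Estimates (3.12) and (3.13) do not use strong convexity. Take $N=\min\{m,1+\lfloor\log_3\Lambda\rfloor\}$ and $k=\lfloor m/N\rfloor$, and spend any remaining evaluations on gradient steps. The Lipschitz constant is at most $3^{N-1}\le\Lambda$, and $\delta\le4/(mN)$.

For the lower bound we may assume $\delta\le1/16$. Restrict the method to $\eta$-strongly convex functions with $\eta=8\delta\kappa$. It is then an $(m,1/2,\Lambda)$-iteration with $Q=1/(8\delta)\ge2$. Theorem 3.3 gives $Q=O(m^2)$ and $Q=O(m\log(2\Lambda))$. ∎

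In this model, therefore, a Lipschitz constant polynomial in $m$ improves the rate $1/m$ of gradient descent by at most a logarithmic factor. Nesterov's rate $1/m^2$ forces $\log\Lambda$ to grow at least linearly in $m$.

**Remark 3.5.** High dimension is needed only to handle general rules. Suppose each point is $x$ plus a fixed scalar linear combination of earlier values of $F$, as in [4]. Then $J_\tau$ is independent of $\tau$, and one may take $p=\langle J_\tau(B(\lambda_1),\dots,B(\lambda_m))v,v\rangle$. Steps 1 and 2 of Lemma 3.1 bound $p$ on the cube, (3.3) gives $P(\lambda_*)=1$, and the linear operators $B(\lambda)$ give $|P|\le\varepsilon$ on $[-1,1]$. For these methods, Theorem 3.2(i) and (ii) already hold in the plane, and on the line in the gradient case.

**Remark 3.6.** The lower bounds concern the worst-case Lipschitz constant, and the perturbations that exhibit it may be very small. They do not exclude stability at one prescribed scale, as in [11]. They also make no assertion about randomized methods that are stable only in expectation.
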